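\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def \bR {\mathbb{R}}
\def \bP {\mathbb{P}}
\def \bQ {\mathbb{Q}}
\def \bE {\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf On the Number of Initial Values Needed by Iteratively Reweighted $\ell_1$ Algorithms for the Piece-wise Exponential Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing the piece-wise exponential (PiE) penalty $1-e^{-|x|/\sigma}$ over the solutions of a linear system is a standard approach to sparse recovery. The iteratively reweighted $\ell_1$ (IRL1) algorithm reaches the global minimizer only from suitable initial values. We determine how many data-independent initial values have to be tried. Let a $k$-sparse vector in $\bR^n$, with $k\to\infty$ and $k/n\to0$, be observed through $m\sim 2ak\ln(n/k)$ Gaussian measurements, where $0<a<1$, so that $\ell_1$ minimization fails. The optimal number of initial values is $\binom nk^{I(a)+o(1)}$, where $I(a)$ is an explicit integral of the amplitude profile. For entries of equal magnitude, $I(a)=1-a+a\ln a$. The lower bound holds for every reweighting rule that is run for up to a small power of $n/k$ steps. It is attained, in a bounded number of steps, by damped IRL1 for PiE with an explicit random initial value. Without reweighting, the optimal exponent is $1-a$.
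\end{abstract}

\section{Introduction}

Recovering a sparse vector from few linear measurements is a basic task in compressed sensing, imaging and statistics. For Gaussian measurements, the reach of $\ell_1$ minimization is known precisely: a vector in $\bR^n$ with $k=o(n)$ nonzero entries requires about $2k\ln(n/k)$ measurements \cite{DT}. Far fewer measurements determine the vector. This gap has motivated many nonconvex surrogates of the $\ell_0$-norm, among them the $\ell_p$ penalty \cite{FL}, the log-sum penalty \cite{CWB} and the smoothly clipped absolute deviation \cite{FanLi}. They are commonly minimized by the iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{CWB,ZouLi}, whose output depends on where it is started.

The surrogate studied here is the PiE function
\begin{equation}\label{PiE}
f_\sigma(x)=1-e^{-|x|/\sigma},\qquad \sigma>0,
\end{equation}
which has been used in feature selection \cite{BM,Man} and compressed sensing \cite{Malek}. Liu, Zhou, and Lin \cite{LZL} characterized the minimizers of $\lambda f_\sigma(x)+\frac12(x-\tau)^2$. Lin, Li, and Liu \cite{LLL} then found the initial values from which IRL1 solves this scalar problem. When $\lambda>\sigma^2$, no fixed initial value works for every $\tau>0$, but one of the two candidates $0$ and $\tau$ always does. We ask the corresponding question for sparse recovery: {\em how many initial values must be tried before one of them leads IRL1 to the global minimizer?}

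The recovery results closest to this question concern a single run. Khajehnejad et al.\ \cite{KXAH} proved that one reweighting step strictly improves the $\ell_1$ threshold for certain amplitude distributions. Kaushik et al.\ \cite{KRM} obtained exact asymptotics for reweighted least squares with fresh data at each step. Thresholds for sequential detection and for message passing appear in \cite{FRG} and \cite{Tak}. Below such thresholds, overlap gaps \cite{GZ} and low-degree bounds \cite{FP} give evidence of computational hardness, but they do not determine the cost of restarting IRL1. A natural benchmark is to guess part of the support, in the spirit of Prange \cite{Prange}, and to leave that part unpenalized, as in \cite{VL}. With a fraction $a$ of the measurements required by $\ell_1$ minimization, this takes about $\binom nk^{1-a}$ trials.

We determine the optimal exponent over all reweighting rules and all data-independent initial values. If $0<|\xi_1|\le\dots\le|\xi_k|$ are the nonzero magnitudes and $m$ is the number of measurements, the required number $N$ of initial values satisfies
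\begin{equation}\label{informal}
\ln N=\sum_{j=1}^k\Big(\ln\frac nk-\frac m2\cdot\frac{\xi_j^2}{\xi_1^2+\dots+\xi_j^2}\Big)_++o\Big(k\ln\frac nk\Big).
\end{equation}
For equal magnitudes and half of the measurements required by $\ell_1$ minimization, the exponent of $\binom nk$ drops from $0.5$ to about $0.153$. To our knowledge, neither the upper nor the lower bound in \eqref{informal} was known in the regime where the exponent is positive.

The formula has a simple reading. Locating one entry takes $\ln(n/k)$ nats. The subtracted term is the rate that the measurements supply once all larger entries have been removed, as in successive cancellation decoding \cite{FRG,JB}. The initial value has to supply each deficit, and a surplus at one entry cannot pay for another.

Section \ref{S2} recalls the facts about Gaussian matrices that we use. Section \ref{S3} describes the algorithms and states the lower bound (Theorem \ref{Lower}), the matching choice of initial values (Theorem \ref{Upper}), and two comparisons (Theorem \ref{Compare}). The supporting lemmas and the proofs of these theorems are in Section \ref{S4}. The last section concludes.

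\section{Existing estimates for Gaussian matrices}\label{S2}

We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$, and $\|\cdot\|$ is the Euclidean norm. The matrix $A\in\bR^{m\times n}$ has independent $N(0,1)$ entries. Its $i$-th column is $A_i$, and $A_K$ consists of the columns indexed by $K$. All limits are taken in the regime
\begin{equation}\label{regime}
k\to\infty,\qquad L:=\ln\frac nk\to\infty,\qquad s:=\frac m{2L},\qquad \frac sk\to a\in(0,1).
\end{equation}
Then $k=o(m)$, $m=o(n)$, $\ln(m/k)=o(L)$ and $\ln\binom nk\sim kL$. ``With high probability'' means with probability tending to one.

Part (i) of the next lemma can be found in \cite{DS}. Parts (ii) and (iii) are Gordon's inequalities \cite{G85,G88} combined with Gaussian concentration.

\begin{lemma}\label{Gauss}
Let $B\in\bR^{m\times p}$ and $\zeta\in\bR^p$ have independent $N(0,1)$ entries, and let $t>0$. Each of the following statements holds with probability at least $1-2e^{-t^2/2}$.
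\begin{itemize}
\item[{\bf(i)}] If $p\le m$, all singular values of $B$ are within $\sqrt p+t$ of $\sqrt m$.
\item[{\bf(ii)}] For a given closed subset $\Omega$ of the unit sphere,
$$\min_{h\in\Omega}\|Bh\|\ge\sqrt{m-1}-\bE\max_{h\in\Omega}\langle\zeta,h\rangle-t.$$
\item[{\bf(iii)}] For a given norm $\|\cdot\|_*\le\|\cdot\|$ on $\bR^p$,
$$\min_{\|\nu\|=1}\|B^{\top}\nu\|_*\ge\bE\|\zeta\|_*-\sqrt m-t.$$
\end{itemize}
\end{lemma}

We need the following version of Gluskin's bound \cite{Glu} on the inradius of a Gaussian polytope.

\begin{corollary}\label{Inradius}
Fix $v\in(0,1]$, and let $K\subseteq[n]$ be independent of $A$ with $\ln(|K|/k)=(v+o(1))L$. With probability at least $1-2e^{-m\sqrt L/2}$,
$$\|A_K^{\top}\nu\|_\infty\ge(1-o(1))\sqrt{2vL}\,\|\nu\|\quad\mbox{for all }\nu\in\bR^m.$$
\end{corollary}
\begin{proof}
Let $\|y\|_*$ be $m^{-1/2}$ times the sum of the $m$ largest magnitudes in $y$. It is at most $\min\{\|y\|,\sqrt m\|y\|_\infty\}$. Taking the maximum in each of $m$ disjoint groups of $\lfloor|K|/m\rfloor$ coordinates gives $\bE\|\zeta\|_*\ge(1-o(1))\sqrt{2vLm}$. Apply Lemma \ref{Gauss} (iii) with $t=\sqrt mL^{1/4}$.
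\end{proof}

\section{Analysis of IRL1 with many initial values}\label{S3}

Let $\xi_1,\dots,\xi_k$ be deterministic real numbers with $0<|\xi_1|\le\dots\le|\xi_k|$. Let $\pi:[k]\to[n]$ be a uniformly random injection, independent of $A$. The signal $x^\star$ has entries $x^\star_{\pi(j)}=\xi_j$ and support $S=\pi([k])$, and we observe $b=Ax^\star$.

We assume that the functions $u\mapsto|\xi_{\lceil uk\rceil}|$ converge in $L^2(0,1)$ to a nondecreasing function $g$ that is positive on $(0,1)$. For example, this holds almost surely for sorted independent samples from a law with finite variance and no atom at zero. Put
\begin{equation}\label{Idef}
W_j:=\sum_{i\le j}\xi_i^2,\qquad G(u):=\int_0^ug(v)^2dv,\qquad
I(a):=\int_0^1\Big(1-a\frac{g(u)^2}{G(u)}\Big)_+du.
\end{equation}

The problem to be solved is
\begin{equation}\label{P}
\min_{x\in\bR^n}\Big\{\sum_{i=1}^nf_\sigma(x_i):Ax=b\Big\}.
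\end{equation}
Linearizing the penalty at a vector $z\ge0$ of magnitudes gives the weights $w_i=e^{-z_i/\sigma}$ and the linear program
\begin{equation}\label{LP}
\min_{x\in\bR^n}\Big\{\sum_{i=1}^nw_i|x_i|:Ax=b\Big\}.
\end{equation}
To break ties, {\em the solution} of \eqref{LP} will mean the feasible point that minimizes
$$c_w(x):=\Big(\sum_iw_i|x_i|,\ |x_1|,\dots,|x_n|\Big)$$
in the lexicographic order. It is unique, since the midpoint of two distinct minimizers would be better. The columns on its support are linearly independent. Otherwise $c_w$ would be locally affine and nonconstant along a feasible line through it. Hence it has at most $m$ nonzero entries.

\begin{algorithm}
\caption{IRL1 for PiE with step size $\eta$}\label{Alg}
{\bf Input} $\sigma>0$, $\eta\in(0,1]$, and an initial value $z^{(0)}\in[0,\infty)^n$.
\begin{itemize}
\item[] {\bf for} $t=0,1,\dots$ {\bf do}
\item[] \quad let $x^{(t+1)}$ be the solution of \eqref{LP} with $w_i=w_i^{(t)}:=e^{-z_i^{(t)}/\sigma}$
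\item[] \quad set $z^{(t+1)}=(1-\eta)z^{(t)}+\eta|x^{(t+1)}|$
\item[] {\bf end for}
\end{itemize}
\end{algorithm}

The choice $\eta=1$ is the usual IRL1 algorithm. A smaller $\eta$ inserts a Frank--Wolfe step size into the successive linearization method of \cite{Man}. A related damping is used in \cite{BHWY} for a different purpose.

We first record some properties of $I$. They use the elementary inequality
\begin{equation}\label{elem}
(1-cy)_+\le(1-y)_++1-c,\qquad y\ge0,\quad 0<c\le1.
\end{equation}

\begin{lemma}\label{Ilem}
The function $I$ has the following properties.
\begin{itemize}
\item[{\bf(i)}] For $c\in(0,1]$, $\frac1k\sum_j(1-cs\xi_j^2/W_j)_+\to I(ca)\le I(a)+1-c$.
\item[{\bf(ii)}] List $\xi_1^2,\dots,\xi_k^2$ in any order, with partial sums $U_1,\dots,U_k$. Uniformly over the order,
$$\sum_{p=2}^k\Big(1-s\ln\frac{U_p}{U_{p-1}}\Big)_+\ge(I(a)-o(1))k.$$
\item[{\bf(iii)}] $I(a)\le1-a+a\ln a$, with equality when $g$ is constant.
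\end{itemize}
\end{lemma}
\begin{proof}
By monotonicity, $|\xi_{\lceil uk\rceil}|\to g(u)$ at each continuity point of $g$. Also $W_{\lceil uk\rceil}/k\to G(u)$. Bounded convergence and \eqref{elem} give (i). In the same way, the sum in (ii) equals $(I(a)+o(1))k$ for the increasing order.

It remains to see that this order minimizes the sum. Consider two adjacent terms $y\le y'$, preceded by terms of total $U>0$. In increasing order, their logarithmic increments are
$$\ln\Big(1+\frac yU\Big)\quad\mbox{and}\quad\ln\Big(1+\frac{y'}{U+y}\Big).$$
In the opposite order, the two increments have the same sum, and one of them, $\ln(1+y/(U+y'))$, is at most both numbers above. Since $r\mapsto(1-sr)_+$ is convex, the increasing order costs no more. If $U=0$, only the second increment is counted, and it is at least as large in the increasing order. This proves (ii).

Finally, $G(u)\le ug(u)^2$, with equality for constant $g$. This gives (iii).
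\end{proof}

For small $\sigma$, solving \eqref{P} globally is the same as recovering the signal. Results of this type are known under other hypotheses \cite{Man,Malek}. We prove the version needed here, in which $\sigma$ does not depend on the dimension.

\begin{proposition}\label{Global}
There is $\sigma_1=\sigma_1(a,g)>0$ such that, for each fixed $\sigma\le\sigma_1$, with high probability $x^\star$ is the unique global minimizer of \eqref{P}.
\end{proposition}
\begin{proof}
With high probability, $c_1\sqrt m\le\|Au\|\le C_1\sqrt m$ for all $3k$-sparse unit vectors $u$, where $c_1,C_1>0$ depend only on $a$. The upper bound follows from Lemma \ref{Gauss} (i) and a union bound. For the lower bound, use $\bP(\|Au\|\le2c_1\sqrt m)\le(2c_1\sqrt e)^m$ on a net of mesh $c_1/C_1$ in each support. These nets have at most $\exp((\frac3{2a}+o(1))m)$ points in total, so a small $c_1$ works.

Splitting a vector $v$ into sorted blocks of size $k$ gives $\|Av\|\le C_1\sqrt m(\|v\|+\|v\|_1/\sqrt k)$. Hence, for some $C=C(a)\ge1$,
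\begin{equation}\label{kernel}
\|h\|\le C\big(\|h_{K^c}\|+\|h_{K^c}\|_1/\sqrt k\big)\quad\mbox{whenever }Ah=0,\ |K|\le3k.
\end{equation}

Suppose that $x^\star+h$ is feasible, $h\ne0$, and its objective value is at most that of $x^\star$, which is at most $k$. Put $r=\|h\|/\sqrt k$. Since $f_\sigma(y)\ge\frac12\min\{|y|/\sigma,1\}$, we may use \eqref{kernel} with $K=S\cup\{i:|h_i|>\sigma\}$. It gives $r\le4C\sigma$.

Next take $K=S\cup\{i:|h_i|>r\}$, and write $\|h_{K^c}\|_1=qkr$. Then \eqref{kernel} gives $1\le C(\sqrt q+q)$, so $q\ge c$ for some $c=c(a)>0$. By concavity,
\begin{equation}\label{gain}
\sum_{i\notin S}f_\sigma(h_i)\ge ckf_\sigma(r).
\end{equation}

Call $i\in S$ exceptional if $|x_i^\star|<2\sqrt\sigma$ or $|h_i|>\sqrt\sigma$. For large $k$ there are at most $\vartheta k$ such indices, where $\vartheta=\vartheta(\sigma)\to0$ as $\sigma\to0$. At an exceptional index, the penalty decreases by at most $f_\sigma(h_i)\le f_\sigma(r)(1+|h_i|/r)$. At any other index of $S$, it decreases by at most $e^{-1/\sqrt\sigma}|h_i|/\sigma$. Since $r/\sigma\le8Cf_\sigma(r)$, the total decrease on $S$ is at most
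$$\big(\vartheta+\sqrt\vartheta+8Ce^{-1/\sqrt\sigma}\big)kf_\sigma(r).$$
For small $\sigma$ this is less than the increase \eqref{gain}, a contradiction.
\end{proof}

\subsection{Comparing IRL1 solutions with the global minimizer}

The lower bound does not depend on the penalty. A {\em reweighting scheme} is any procedure that produces $x^{(t+1)}$, for $t=0,1,\dots$, as the solution of \eqref{LP} with weights $w^{(t)}\in(0,\infty)^n$ that are a measurable function of
\begin{itemize}
\item the step $t$, the vector $b$ and the iterates $x^{(1)},\dots,x^{(t)}$, and
\item the columns of $A$ indexed by the supports of these iterates.
\end{itemize}
The initial value and any random seed are regarded as part of the scheme. Algorithm \ref{Alg} is a scheme for every $\sigma$, $\eta$ and $z^{(0)}$. So are its variants with other penalties, adaptive shape parameters, or extrapolation in the weights.

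\begin{theorem}\label{Lower}
For every $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,g)>0$ with the following property. Choose
$$N\le\exp\big((I(a)-\varepsilon)kL\big)$$
reweighting schemes independently of $(A,\pi)$, and run each for $T\le(n/k)^\delta$ steps. With high probability, in each of the $N$ runs there are more than $\delta k$ indices of $S$ at which all iterates vanish.
\end{theorem}

In particular, every iterate of every run has relative squared error at least $G(\delta)/G(1)-o(1)$.

\subsection{Optimal choices of initial values}

Let $X_1,\dots,X_n$ be independent exponential variables with mean one, and set
\begin{equation}\label{init}
\omega_i:=\Big(\max\Big\{\frac a4,\ 1-\frac{X_i}L\Big\}\Big)^{1/2},\qquad z_i^{(0)}:=\sigma\ln\frac1{\omega_i}.
\end{equation}
Thus $w^{(0)}=\omega$. The law of $\omega$ depends neither on the data nor on $g$. For $a/4\le v\le1$, about $ke^{vL}$ coordinates have weight at most $\sqrt v$. This is as many as can be allowed without making the columns outside $S$ noticeably cheaper to use; see Lemma \ref{Geometry}.

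\begin{theorem}\label{Upper}
For every $\varepsilon\in(0,1)$ there are $T_0$ and $\eta_0>0$, and for every $\eta\in(0,\eta_0]$ there is $\sigma_0>0$, all independent of the dimension, such that the following holds for each fixed $\sigma\le\sigma_0$. Draw
$$N\ge\exp\big((I(a)+\varepsilon)kL\big)$$
independent initial values from \eqref{init}. With high probability, Algorithm \ref{Alg} started from at least one of them satisfies $x^{(t)}=x^\star$ for all $t>T_0$. This also holds for each fixed $\pi$.
\end{theorem}

Theorems \ref{Lower} and \ref{Upper} are the precise form of \eqref{informal}. The successful run can be recognized, since $x^\star$ is almost surely the unique sparsest solution of $Ax=b$. Running the trials one after another and using Lemma \ref{Ilem} (iii) gives the following consequence.

\begin{corollary}
For every profile $g$ and every $\varepsilon>0$, the signal can be recovered with high probability by solving at most $\binom nk^{1-a+a\ln a+\varepsilon}$ linear programs of the form \eqref{LP}, while storing only a bounded number of vectors between them.
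\end{corollary}

The next theorem shows that reweighting is essential for this saving. It also gives a bound for the undamped algorithm.

\begin{theorem}\label{Compare}
Let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[{\bf(i)}] For any $N\le e^{(1-a-\varepsilon)kL}$ positive weight vectors independent of $(A,\pi)$, with high probability $x^\star$ minimizes none of the programs \eqref{LP}. Among $N\ge e^{(1-a+\varepsilon)kL}$ draws from \eqref{init}, with high probability one gives $x^{(1)}=x^\star$.
\item[{\bf(ii)}] Let $|\xi_j|=1$ for all $j$, let $\eta=1$, and let $\sigma$ be fixed and small enough in terms of $a$ and $\varepsilon$. Among $N\ge e^{((1-a)^2+\varepsilon)kL}$ draws from \eqref{init}, with high probability one gives $x^{(2)}=x^\star$.
\end{itemize}
\end{theorem}

Table \ref{Tab} compares these exponents for equal magnitudes. Since $1-a+a\ln a\ge(1-a)^2/2$, the undamped algorithm is within a factor two of the optimal exponent in that case. Unequal magnitudes reduce the optimal exponent. For uniformly distributed entries, $g(u)^2/G(u)=3/u$, so $I(a)=1-3a+3a\ln(3a)$ for $a\le1/3$.

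\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Method & Exponent & $a=0.25$ & $a=0.5$ & $a=0.9$\\
\hline
Enumerating supports & $1$ & $1$ & $1$ & $1$\\
One program per start (exact) & $1-a$ & $0.750$ & $0.500$ & $0.100$\\
Undamped IRL1 (upper bound) & $(1-a)^2$ & $0.563$ & $0.250$ & $0.010$\\
Damped IRL1 (optimal) & $1-a+a\ln a$ & $0.403$ & $0.153$ & $0.005$\\
\hline
\end{tabular}
\caption{Exponent of $\binom nk$ in the number of trials, for equal magnitudes.}
\label{Tab}
\end{table}

\begin{remark}
Some limit on $T$ is needed in Theorem \ref{Lower}. A general scheme can steer its iterates through all columns in about $n/m$ steps, after which its weights may be any function of the data. The theorem is also not a lower bound for all algorithms. For instance, lattice reduction exploits signals with values in a known discrete set \cite{GZlattice}.
\end{remark}

\section{Proof of Theorems \ref{Lower}, \ref{Upper} and \ref{Compare}}\label{S4}

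Lemmas \ref{Count}--\ref{Prob} prepare the lower bound. The idea is to delete some columns of $A_S$ while keeping $b$, so that their contribution becomes Gaussian noise. A successful run forces success on a chain of such noisy problems, and we bound the probability of the whole chain. Lemmas \ref{Geometry} and \ref{Step} prepare the upper bound.

Fix a scheme and a number $T\ge1$ of steps, and put $\ell=mT$. For $D\subseteq[n]$, the {\em run without $D$} is obtained by adding the constraint $x_D=0$ to each program \eqref{LP}. Whenever this is feasible, let $J(D)$ be the union of the supports of its $T$ iterates. Then $|J(D)|\le\ell$ and $J(D)\cap D=\emptyset$. For given $b$, the set $J(D)$ does not depend on the columns $A_D$.

The first lemma is an instance of the random sampling argument of Clarkson and Shor \cite{CS}; see also Tuza \cite{Tuza}.

\begin{lemma}\label{Count}
For every matrix $A'\in\bR^{m\times n}$ and every $b$, the family $\mathcal J(A',b)$ of all sets $J(D)$ with $|D|\le k$ has at most $(2e\ell/k)^k$ members.
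\end{lemma}
\begin{proof}
If $J(D)\cap D'=J(D')\cap D=\emptyset$, the runs without $D$ and without $D'$ coincide. Indeed, by induction they use the same weights at each step, and the solution of each program is feasible for the other.

Choose one $D$ for each member of the family. Let $Z\subseteq[n]$ contain each index independently with probability $p=k/(k+\ell)$. By the first paragraph, the events $\{D\subseteq Z,\ J(D)\cap Z=\emptyset\}$ are pairwise disjoint. Each has probability at least $p^k(1-p)^\ell$. Their number is therefore at most $(1+\ell/k)^k(1+k/\ell)^\ell\le(2e\ell/k)^k$.
\end{proof}

A single linear program may bring in many indices of $S$ at once. The next lemma divides such a jump into blocks of any prescribed size.

\begin{lemma}\label{Block}
Almost surely the following holds. Let $K\subseteq S$ and $q\ge1$ satisfy $|K|+q<k$, and suppose that $J(\emptyset)$ contains at least $q$ indices of $S\setminus K$. Then there is $B\subseteq S\setminus K$ with
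$$|B|=q\quad\mbox{and}\quad B\subseteq J\big(S\setminus(K\cup B)\big).$$
\end{lemma}
\begin{proof}
Almost surely, any $m$ columns of $A$ are independent, and $b$ is not in the span of fewer than $m$ columns unless they include all of $A_S$. For the second assertion, note that $b$ has a density given all columns except one column of $A_S$.

Let $t$ be the first step at which the unrestricted run has used at least $q$ indices of $S\setminus K$ in total. Let $B_0$ consist of those used before step $t$, so $|B_0|<q$. Consider all sets $B$ with $B_0\subseteq B\subseteq S\setminus K$ and $|B|=q$. For each of them, the run without $D=S\setminus(K\cup B)$ agrees with the unrestricted run before step $t$. It therefore uses the same weights $w=w^{(t-1)}$ at step $t$. Choose $B$ so that the resulting $t$-th iterate $y$ has the lexicographically smallest value $c_w(y)$. It suffices to prove that $B\setminus B_0\subseteq\supp y$.

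Suppose that $y_j=0$ for some $j\in B\setminus B_0$. By the definition of $t$, the unrestricted iterate $x=x^{(t)}$ differs from $y$. Thus $c_w(x)-c_w(y)$ is lexicographically negative. Since $D$ is a nonempty subset of $S$, the columns on $\supp y$ form a basis of $\bR^m$.

For each $i\notin\supp y$, let $d^i\in\ker A$ be the vector supported in $\supp y\cup\{i\}$ whose $i$-th entry is $x_i$. Then $x-y=\sum_id^i$. The one-sided directional derivatives of $c_w$ satisfy, componentwise,
$$\sum_{i\notin\supp y}c_w'(y;d^i)=c_w'(y;x-y)\le c_w(x)-c_w(y).$$
The equality holds because the derivative is linear in the coordinates on $\supp y$, and each other coordinate occurs in only one $d^i$. The inequality is convexity.

Hence some $c_w'(y;d^i)$ is lexicographically negative. As $c_w$ is piecewise linear, a small step from $y$ along $d^i$ gives a better point. The optimality of $y$ forces $i\in D$. This better point is admissible for $(B\setminus\{j\})\cup\{i\}$, contradicting the choice of $B$.
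\end{proof}

Let $\mathcal T$ be the event that all singular values of $A_S$ are within $2\sqrt k$ of $\sqrt m$. It does not depend on the scheme, and $\bP(\mathcal T)\to1$ by Lemma \ref{Gauss} (i).

\begin{lemma}\label{Prob}
Fix disjoint sets $B_1,\dots,B_R\subseteq[k]$ whose union is not $[k]$. Put
$$C_r:=[k]\setminus(B_1\cup\dots\cup B_r),\qquad V_r:=\sum_{j\in C_r}\xi_j^2\qquad(0\le r\le R),$$
$$\Delta:=\sum_{r=1}^R\sum_{j\in B_r}\Big(1-\frac{s\xi_j^2}{V_r}\Big)_+.$$
Let $\mathcal E$ be the event that $\pi(B_r)\subseteq J(\pi(C_r))$ for $r=1,\dots,R$. For large $k$,
$$\ln\bP(\mathcal E\cap\mathcal T)\le-L\Delta+(R+1)k\ln\frac{2e\ell}k+4R\sqrt{mk}.$$
\end{lemma}
\begin{proof}
Let $H_r=\{j\in B_r:s\xi_j^2<V_r\}$, and order the groups of labels as
$$B_1\setminus H_1,\ H_1,\ B_2\setminus H_2,\ H_2,\ \dots,\ B_R\setminus H_R,\ H_R.$$
The event $\mathcal E$ depends only on $\pi$, $b$ and the columns outside $\pi(C_R)$. We compare two laws for these variables.

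{\bf Step 1: a change of measure.} Let $\varphi_V$ be the density of the centered Gaussian law on $\bR^m$ with independent coordinates of variance $V$. The true law can be generated as follows. Draw $\pi$, the columns outside $S$, and $b\sim\varphi_{V_0}$. Start with the residual $\rho=b$. For each group $\Gamma$ in turn, draw its columns from their conditional law given $\rho$, and replace $\rho$ by
$$\rho'=\rho-\sum_{j\in\Gamma}\xi_jA_{\pi(j)}.$$
Let $V$ and $V'$ be the sums of $\xi_j^2$ over the labels that remain before and after $\Gamma$. By Bayes' formula, this conditional law has density $\varphi_{V'}(\rho')/\varphi_V(\rho)$ with respect to the law of independent standard Gaussian columns.

Define $\bQ$ by the same procedure and the same conditional kernels, except that the columns of each group $H_r$ are drawn as independent standard Gaussians. Then $d\bP/d\bQ$ is the product of the above densities over $H_1,\dots,H_R$.

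Under the true law, on $\mathcal T$, both $\|\rho\|/\sqrt V$ and $\|\rho'\|/\sqrt{V'}$ are within $2\sqrt k$ of $\sqrt m$. For the group $H_r$ we have $V'=V_r$. Since $m/2=sL$,
$$\frac{\varphi_{V'}(\rho')}{\varphi_V(\rho)}\le\Big(\frac V{V_r}\Big)^{m/2}e^{4\sqrt{mk}}
\le\exp\Big(L\sum_{j\in H_r}\frac{s\xi_j^2}{V_r}+4\sqrt{mk}\Big).$$
For any $M$, we have $\bP(\mathcal E,\ d\bP/d\bQ\le M)\le M\,\bQ(\mathcal E)$. Therefore
\begin{equation}\label{change}
\bP(\mathcal E\cap\mathcal T)\le\exp\Big(L\sum_{r=1}^R\sum_{j\in H_r}\frac{s\xi_j^2}{V_r}+4R\sqrt{mk}\Big)\,\bQ(\mathcal E).
\end{equation}

{\bf Step 2: the probability under $\bQ$.} We realize $\bQ$ in a different order. Begin with $b\sim\varphi_{V_0}$ and an independent standard Gaussian $m\times n$ matrix. For each group in turn, choose its positions uniformly among the unused indices. For a group $B_r\setminus H_r$, overwrite the columns at these positions using the conditional kernel. For a group $H_r$, keep the columns that are already there. Update the residual in both cases. Finally, choose the positions of $C_R$. The positions are independent of $b$ and of the starting matrix, so this procedure produces the law $\bQ$.

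Let $A'$ be the current matrix just before the positions of $H_r$ are chosen. It agrees with the final matrix outside $\pi(C_r)$. Hence $J(\pi(C_r))\in\mathcal J(A',b)$. Thus $\mathcal E$ implies the event $\mathcal E_r$ that $\pi(H_r)$ is contained in some member of $\mathcal J(A',b)$.

This family and the events $\mathcal E_1,\dots,\mathcal E_{r-1}$ are determined before $\pi(H_r)$ is chosen. By Lemma \ref{Count}, the conditional probability of $\mathcal E_r$ is at most
$$\Big(\frac{2e\ell}k\Big)^k\Big(\frac{\ell}{n-k}\Big)^{|H_r|}\le\Big(\frac{2e\ell}k\Big)^{k+|H_r|}e^{-L|H_r|}.$$
Multiply these bounds, use $\sum_r|H_r|\le k$, and insert the result in \eqref{change}.
\end{proof}

We now turn to the lemmas for the upper bound.

\begin{lemma}\label{Geometry}
Fix $\pi$, and let $(\omega_i)_{i\notin S}$ be drawn from \eqref{init} independently of $A$. With high probability, the following statements hold with deterministic $o(1)$ terms.
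\begin{itemize}
\item[{\bf(i)}] $\sum_{i\notin S}\omega_i|h_i|\ge(1-o(1))\sqrt s\,\|h\|$ for all $h\in\ker A$.
\item[{\bf(ii)}] For every $d\in\bR^S$ there is $v\in\bR^{S^c}$ with $A_{S^c}v=A_Sd$ and $\|v\|_1\le(1+o(1))\sqrt s\,\|d\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\gamma=L^{-1/4}$. Since $\omega_i^2\ge a/4$ and $L\omega_i^2\ge(L-X_i)_+$,
$$\bE e^{-(1+\gamma)L\omega_i^2}\le e^{-\gamma La/4}(L+1)e^{-L}=o(k/n).$$
So $\sum_{i\notin S}e^{-(1+\gamma)L\omega_i^2}\le k$ with high probability. Condition on such an $\omega$.

Let $\Omega$ be the set of unit vectors $h$ with $\sum_{i\notin S}\omega_i|h_i|\le(1-\gamma)\sqrt s$, and put $t_i=\sqrt{2(1+\gamma)L}\,\omega_i$. For $h\in\Omega$ and a standard Gaussian vector $\zeta$,
$$\langle\zeta,h\rangle\le\|\zeta_S\|+\sum_{i\notin S}t_i|h_i|+\Big(\sum_{i\notin S}(|\zeta_i|-t_i)_+^2\Big)^{1/2}.$$
As $\bE(|\zeta_i|-t_i)_+^2\le e^{-t_i^2/2}$, it follows that
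$$\bE\max_{h\in\Omega}\langle\zeta,h\rangle\le2\sqrt k+(1-\gamma/2)\sqrt m.$$
Since $\gamma\sqrt{m/k}\to\infty$, Lemma \ref{Gauss} (ii) shows that $\Omega$ misses $\ker A$ with high probability. This proves (i).

By Corollary \ref{Inradius} with $K=S^c$ and duality, every $u\in\bR^m$ equals $A_{S^c}v$ for some $v$ with $\|v\|_1\le(1+o(1))\|u\|/\sqrt{2L}$. On $\mathcal T$ we have $\|A_Sd\|\le(1+o(1))\sqrt m\|d\|$. This proves (ii).
\end{proof}

On this event, one step of IRL1 acts on $S$ like the scalar step studied in \cite{LLL}, with a threshold level $\theta$ common to all coordinates.

\begin{lemma}\label{Step}
Assume the conclusions of Lemma \ref{Geometry}. Let $w\in(0,1]^n$, possibly dependent on $A$, satisfy
\begin{equation}\label{close}
\sum_{i\notin S}(\omega_i-w_i)_+^2=o(k).
\end{equation}
Let $y$ be the solution of \eqref{LP}, and put $\theta=\|x^\star_S-y_S\|/\sqrt s$.
\begin{itemize}
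\item[{\bf(i)}] If $\limsup\|w_S\|^2/s<1$, then $y=x^\star$ for large $k$.
\item[{\bf(ii)}] In all cases $\theta=O(1)$, $\|y_{S^c}\|=o(\sqrt k)$ and $\|y_S-p\|=o(\sqrt k)$, where
$$p_i=\sign(x_i^\star)\,(|x_i^\star|-\theta w_i)_+,\qquad i\in S.$$
Consequently, $s\theta^2=\sum_{i\in S}\min\{|x_i^\star|,\theta w_i\}^2+o(k)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $h=y-x^\star$. Lemma \ref{Geometry} (i), \eqref{close} and the optimality of $y$ give
$$(1-o(1))\sqrt s\|h\|\le\sum_{i\notin S}w_i|y_i|\le\sum_{i\in S}w_i(|x_i^\star|-|y_i|).$$
The right side is at most $\|w_S\|\|h\|$, which proves (i). It is also at most $\sqrt k\|x^\star\|=O(k)$. Hence $\|h\|=O(\sqrt k)$ and $\theta=O(1)$.

Any $u\in\bR^S$ can be completed to a feasible point by Lemma \ref{Geometry} (ii). Therefore
\begin{equation}\label{approx}
\sum_{i\in S}w_i|y_i|+(1-o(1))\sqrt s\|h\|\le\sum_{i\in S}w_i|u_i|+(1+o(1))\sqrt s\|x_S^\star-u\|.
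\end{equation}
Taking $u=y_S$ gives $\|h\|\le(1+o(1))\|h_S\|$, so $\|y_{S^c}\|=o(\sqrt k)$.

If $\theta=0$, then $y_S=p$. Otherwise take $u=p$ in \eqref{approx}. We have $\sqrt s\,r\le r^2/(2\theta)+s\theta/2$ for all $r$, with equality at $r=\|h_S\|$. It follows that $\Psi(y_S)\le\Psi(p)+o(k)$, where
$$\Psi(u):=\sum_{i\in S}w_i|u_i|+\frac1{2\theta}\|x_S^\star-u\|^2.$$
This function is $(1/\theta)$-strongly convex and is minimized at $p$. Thus $\|y_S-p\|^2=o(k)$.
\end{proof}

We can now prove the three theorems.

\bigskip
\noindent{\bf Proof of Theorem \ref{Lower}.}
Put $\beta=\varepsilon/4$, and choose an integer $R\ge1$ with $\ln(G(1)/G(\beta))\le\beta R$. Set
$$\delta=\frac\beta{R+1},\qquad q=\Big\lfloor\frac{(1-\beta)k}R\Big\rfloor.$$
By independence, we may regard the schemes as deterministic.

Fix one scheme, and suppose that $|J(\emptyset)\cap S|\ge(1-\delta)k$. This number is at least $Rq$. Apply Lemma \ref{Block} $R$ times, each time taking for $K$ the union of the blocks already obtained. We conclude that the event $\mathcal E$ of Lemma \ref{Prob} holds for some disjoint $B_1,\dots,B_R$ of size $q$. There are at most $(R+1)^k$ choices of these sets.

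We bound $\Delta$ uniformly over the choices. Use Lemma \ref{Ilem} (ii) with the labels listed in the order $C_R,B_R,\dots,B_1$. If $j\in B_r$ is in place $p$, then
$$\ln\frac{U_p}{U_{p-1}}\ge\frac{\xi_j^2}{U_p}\ge\frac{\xi_j^2}{V_{r-1}}.$$
By \eqref{elem} with $c=V_r/V_{r-1}$, the corresponding term in Lemma \ref{Ilem} (ii) is at most
$$\Big(1-\frac{s\xi_j^2}{V_r}\Big)_++\ln\frac{V_{r-1}}{V_r}.$$
Each term from $C_R$ is at most one. Summing gives
$$(I(a)-o(1))k\le\Delta+q\ln\frac{V_0}{V_R}+|C_R|.$$
Here $\beta k\le|C_R|\le\beta k+R$, so $V_R\ge(G(\beta)-o(1))k$. The choice of $R$ now yields $\Delta\ge(I(a)-2\beta-o(1))k$.

Since $T\le e^{\delta L}$, we have $(R+1)\ln(2e\ell/k)\le(\beta+o(1))L$. Also $\sqrt{mk}=o(kL)$. Lemma \ref{Prob} and a union bound over the blocks give
$$\bP\big(\{|J(\emptyset)\cap S|\ge(1-\delta)k\}\cap\mathcal T\big)\le\exp\big(-(I(a)-3\beta-o(1))kL\big),$$
uniformly over schemes. Sum over the $N$ schemes and add $\bP(\mathcal T^c)$ once. The total tends to zero.\hfill$\Box$

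\bigskip
\noindent{\bf Proof of Theorem \ref{Upper}.}
Fix $\pi$ and put $\beta=\varepsilon/5$. Choose $T_0$, and then $\eta_0\in(0,1]$, such that
$$(1-\beta)^{T_0}G(1)<G(a/2),\qquad(a/4)^{\eta_0T_0}\ge1-\beta.$$
Let $c_0=((1-\beta)^{T_0}G(1)/2)^{1/2}$. Given $\eta\le\eta_0$, choose $\sigma_0$ so that, for $\sigma\le\sigma_0$,
$$\kappa:=\exp\Big(-\frac{\eta\beta c_0}{4\sigma}\Big)\quad\mbox{satisfies}\quad\kappa^2\le\frac{a\beta}2.$$

{\bf Step 1: a good initial value occurs.} Call a draw good if
\begin{equation}\label{good}
\omega_{\pi(j)}^2\le(1-\beta)^4\,\frac{s\xi_j^2}{W_j}\quad\mbox{for all }j\in[k].
\end{equation}
Since $W_j\le k\xi_j^2$, the right side exceeds $a/4$ for large $k$. For $v\ge a/4$ we have $\bP(\omega_i^2\le v)=e^{-L(1-v)_+}$. By Lemma \ref{Ilem} (i), a draw is good with probability at least $\exp(-(I(a)+4\beta+o(1))kL)$. So with high probability one of the $N$ draws is good.

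Take the first good draw. Goodness involves only the coordinates in $S$. Hence its other coordinates still have the law \eqref{init} and are independent of $A$. We may therefore assume the conclusions of Lemma \ref{Geometry} for this draw. The rest of the proof is deterministic.

For $t\le T_0$ we have $z^{(t)}\ge(1-\eta T_0)z^{(0)}$. Together with $\omega_i^2\ge a/4$, this gives
\begin{equation}\label{memory}
(w_i^{(t)})^2\le\omega_i^2/(1-\beta),\qquad t\le T_0.
\end{equation}

{\bf Step 2: the entries are found in decreasing order.} Put
$$M_t=(1-\beta)^tW_k,\qquad F_t=\{j\in[k]:W_j>M_t\}.$$
Then $F_0=\emptyset$ and $\sum_{j\notin F_t}\xi_j^2\le M_t$. For large $k$, at most $ak/2$ labels lie outside $F_{T_0}$. Moreover, $\xi_j^2\ge W_j/k\ge c_0^2$ for $j\in F_{T_0}$.

We claim that, for $1\le t\le T_0$,
\begin{equation}\label{claim}
\|x^{(t)}_{S^c}\|=o(\sqrt k),\qquad|x^{(t)}_{\pi(j)}|\ge\frac{\beta c_0}4\ \mbox{ for all but $o(k)$ labels }j\in F_t.
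\end{equation}
Suppose this holds up to step $t$; for $t=0$ nothing is assumed. Since $z^{(t)}\le z^{(0)}+\sum_{r=1}^t|x^{(r)}|$,
$$(\omega_i-w_i^{(t)})_+\le\frac1\sigma\sum_{r=1}^t|x_i^{(r)}|.$$
So $w^{(t)}$ satisfies \eqref{close}. Since $z^{(t)}\ge\eta|x^{(t)}|$ for $t\ge1$, we also have $w^{(t)}_{\pi(j)}\le\kappa$ for all but $o(k)$ labels $j\in F_t$.

If $t<T_0$, apply Lemma \ref{Step} (ii) to $y=x^{(t+1)}$. It gives $s\theta^2\le M_t+\theta^2\kappa^2k+o(k)$. By the choice of $\kappa$, and since $M_t$ is of order $k$,
$$\theta^2\le\frac{M_t}{(1-\beta)s}$$
for large $k$. For $j\in F_{t+1}$, this bound, \eqref{good} and \eqref{memory} give
$$\theta^2(w^{(t)}_{\pi(j)})^2\le(1-\beta)^2\frac{M_t}{W_j}\,\xi_j^2\le(1-\beta)\xi_j^2.$$
Hence $|p_{\pi(j)}|\ge\beta c_0/2$ on $F_{t+1}$. Lemma \ref{Step} (ii) now proves \eqref{claim} for $t+1$.

{\bf Step 3: exact recovery.} At $t=T_0$ the weights satisfy \eqref{close}, and
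\begin{equation}\label{final}
\|w_S^{(t)}\|^2\le ak/2+\kappa^2k+o(k)\le3s/4.
\end{equation}
Lemma \ref{Step} (i) gives $x^{(T_0+1)}=x^\star$. Whenever $x^{(t)}=x^\star$, the weights outside $S$ do not decrease in the update, and $w^{(t)}_{\pi(j)}\le\kappa$ for all $j\in F_{T_0}$. Thus \eqref{close} and \eqref{final} persist, uniformly in $t$, and all later iterates equal $x^\star$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{Compare}.}
Put $\beta=\varepsilon/4$.

(i) A draw from \eqref{init} satisfies $\omega_i^2\le(1-\beta)s/k$ on all of $S$ with probability $\exp(-(1-(1-\beta)a+o(1))kL)$. As in Step 1 above, with high probability there is such a draw for which Lemma \ref{Geometry} holds. Lemma \ref{Step} (i) then gives $x^{(1)}=x^\star$.

For the converse, fix an integer $R>2/\varepsilon$. For a weight vector $w$, let $K_0=\emptyset$. For $1\le r\le R$, let $K_r$ consist of the first $\lceil ke^{rL/R}\rceil$ indices in order of increasing weight, so that $K_R=[n]$. With high probability, $\mathcal T$ holds and the conclusion of Corollary \ref{Inradius} holds for all $NR$ of these sets, since $m\sqrt L/(kL)\to\infty$.

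Let $r(i)$ be the largest $r$ with $i\notin K_r$. If $x^\star$ minimizes \eqref{LP}, duality gives $\nu\ne0$ with $|A_i^\top\nu|\le w_i$ for all $i$, and with equality on $S$. When $r(i)\ge1$, we have $w_i\ge\|A_{K_{r(i)}}^\top\nu\|_\infty$. Therefore
$$(1-o(1))\,2L\|\nu\|^2\sum_{i\in S}\frac{r(i)}R\le\sum_{i\in S}w_i^2=\|A_S^\top\nu\|^2\le(1+o(1))m\|\nu\|^2.$$
So $\sum_{i\in S}r(i)/R\le(a+o(1))k$.

For prescribed $r_1,\dots,r_k$, the probability that $r(\pi(j))=r_j$ for all $j$ is at most
$$\prod_{j=1}^k\frac{|K_{r_j+1}|}{n-k}\le4^k\exp\Big(-L\sum_{j=1}^k\Big(1-\frac{r_j+1}R\Big)\Big).$$
The preceding inequality thus has probability at most $(4R)^ke^{-(1-a-1/R-o(1))kL}$. A union bound over the $N$ weight vectors completes the proof of (i).

(ii) Fix $K\subseteq S$ with $|K|=\lceil k-(1-\beta)s\rceil$. A draw satisfies $\omega_i^2\le(1-\beta)s/k$ on $K$ with probability
$$\exp\big(-((1-(1-\beta)a)^2+o(1))kL\big)\ge\exp\big(-((1-a)^2+2\beta+o(1))kL\big).$$
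Again, with high probability there is such a draw for which Lemma \ref{Geometry} holds.

In the first step, Lemma \ref{Step} (ii) gives $s\theta^2\le k+o(k)$. Hence $|x_i^{(1)}|\ge\beta/4$ for all but $o(k)$ indices of $K$. It also gives $\|x^{(1)}_{S^c}\|=o(\sqrt k)$, so $w^{(1)}$ satisfies \eqref{close}. For small $\sigma$,
$$\|w_S^{(1)}\|^2\le(1-\beta)s+ke^{-\beta/(2\sigma)}+o(k)\le(1-\beta/2)s.$$
Lemma \ref{Step} (i) gives $x^{(2)}=x^\star$.\hfill$\Box$

\section{Conclusions}

For Gaussian measurements and sublinear sparsity, Theorems \ref{Lower} and \ref{Upper} determine the exponential rate of the number of data-independent initial values that IRL1 needs to reach the global minimizer of the PiE problem. The rate is the total deficit \eqref{informal}. Damped IRL1 for PiE attains it with the initial values \eqref{init}, and no other penalty or reweighting rule improves it within $(n/k)^{o(1)}$ steps.

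We have not determined the exact rate of the undamped algorithm. For equal magnitudes, it lies between $1-a+a\ln a$ and $(1-a)^2$. It also remains open whether the limit on the number of steps can be removed for Algorithm \ref{Alg} itself.

\end{document}
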